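# Cost-Optimal Active Evaluation from a Cold Start

Claude

*Autonomous unpublished manuscript*

## Abstract

Cost-optimal active evaluation buys an expensive strong rating at a rate proportional to $\sqrt{u(x)}$, where $u(x)$ is the conditional squared error of a cheap weak rater. This presumes that the weak rater has been fitted to the strong one. We ask what the optimal policy is when the budget is too small to fit it at all. In our model the weak rater returns $d$ scores, their linear relation to the strong rating is unknown, and the budget covers $o(d)$ strong ratings. We find the exact asymptotic minimax error over all sequential procedures. It interpolates between the error of ignoring the scores and the error of an oracle that knows how to combine them. An exactly unbiased, polynomial-time policy attains it without any burn-in. The policy correlates its annotation decisions, processes easy examples first and hard examples last, and annotates at a rate proportional to $\sqrt{u(x)+p}$, where $p$ increases during the evaluation. Every asymptotically optimal procedure must use the same order and allocation.

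## 1 Introduction

Angelopoulos, Eisenstein, Berant, Agarwal and Fisch [1] study how to divide an evaluation budget between a weak rater of cost $c_g$ and a strong rater of cost $c_h$. Examples arrive in a stream, and a policy decides which ones receive a strong rating. Their optimal policies depend on the relation between the two raters. In practice they learn this relation from a related dataset or from a fully annotated burn-in, and they name the cold start as a main obstacle.

The obstacle is most severe when the weak rater returns many scores, such as a long rubric or an embedding. Fitting an unrestricted combination of $d$ scores takes on the order of $d$ strong ratings, which may exceed the whole budget. We therefore study the following problem:

$$
\begin{aligned}
\text{minimize}\quad&\text{worst-case error over the unknown combination of scores,}\\
\text{subject to}\quad&\text{one pass over the stream, with a budget too small to learn that combination.}
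\end{aligned}
$$

The scores are still useful here. A policy can inspect many examples for each one it annotates, and can favor examples whose scores cancel those already selected. Cancellation competes with the usual allocation by uncertainty, because an early imbalance can be repaired and a late one cannot. We solve this trade-off exactly.

**Related work.** The estimator of [1] builds on prediction-powered and active inference [2, 3]. Its extensions to several weak raters [4, 5] use known or estimated information about their relation to the strong rater.

Replacing regression adjustment by a balanced sample is a classical idea [6]. The closest work to ours is balanced active inference [7], which applies the cube method to label selection, and two-phase rejective sampling [8], which matches the regression estimator for a fixed number of covariates. Growing dimension has been studied for rerandomization [9], the Gram–Schmidt walk [10], and the balancing of Gaussian vectors [11]. These methods see the whole pool before selecting. We know of no earlier exact minimax error or optimal allocation for a stream with more scores than labels.

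We borrow two tools from information theory. Reducing a residual by repeatedly choosing one of many random vectors is the encoding principle of sparse regression codes [12]. Our assignment rule is a likelihood encoder, and we analyze it by soft covering [13, 14].

**Contributions.** We give a variational formula for the minimax error of sequential evaluation at a cold start, together with an unbiased policy that attains it (Theorem 3). The lower bound covers biased estimators, label-dependent policies, and weights chosen in hindsight. We show that the policy's order and allocation are necessary (Proposition 4). We also show that the usual active estimator gains nothing from the scores at this budget, however its weak rater and policy are trained online (Proposition 1). All proofs are in Appendix A.

## 2 Cost-optimal annotation policies at a cold start

### 2.1 Basic notation

Examples $(X_t,G_t,H_t)$ are i.i.d., and the target is $\theta^*=\mathbb E[H]$. The input $X\in\{1,\dots,K\}$ is a difficulty stratum with known probabilities $P_x>0$.

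The standardized weak scores $G\in\mathbb R^d$ are independent of $X$. Their coordinates are i.i.d. and symmetric, with variance one and moment generating function at most $e^{\lambda^2/2}$. Gaussian, uniform and fair $\pm1$ scores all qualify.

Let $\mathcal P$ be the class of laws with

$$
H=\mu_X+\langle\beta,G\rangle+\varepsilon,\qquad \|\beta\|\le\rho,\qquad \mathbb E[\varepsilon\mid X,G]=0,\qquad \mathbb E[\varepsilon^2\mid X,G]\le u_X .
$$

Here $\mu\in\mathbb R^K$ and $\beta\in\mathbb R^d$ are unknown, while $\rho>0$ and $0<u_1\le\dots\le u_K$ are given. Write $U=u_X$.

A *sequential procedure* pays $c_g$ to see $(X_t,G_t)$ and decides whether to pay $c_h$ for $H_t$ before it sees the next example. It may randomize, stop at any time, and output any estimate $\hat\theta$. Its expected cost must be at most $B$ under every law in $\mathcal P$. Define

$$
\mathsf{Error}=\sup_{\mathcal P}\mathbb E[(\hat\theta-\theta^*)^2],\qquad N=B/c_h,\qquad r=c_h/c_g .
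$$

We hold $K$, $P$, $u$ and $\rho$ fixed, and take limits with

$$
N\to\infty,\qquad r\to\infty,\qquad \frac{N\log r}{d}\to\alpha\in(0,\infty). \tag{1}
$$

In particular, $N=o(d)$. No other relation between $N$ and $r$ is required.

There are two natural benchmarks for $N\cdot\mathsf{Error}$:

$$
V_{\rm oracle}=\big(\mathbb E\sqrt U\big)^2,\qquad V_{\rm base}=\big(\mathbb E\sqrt{U+\rho^2}\big)^2 .
$$

The first is the large-$r$ value of the policy in [1, Proposition 2] when it is given the fitted rater $\mu_X+\langle\beta,G\rangle$. The second is the value of Neyman allocation across strata when $G$ is ignored.

### 2.2 Learning the weak rater online

The estimator of [1, 3], with arbitrary fixed weights $v_t$ summing to one, is

$$
\hat\theta=\sum_{t=1}^Tv_t\Delta_t,\qquad \Delta_t=g_t+(H_t-g_t)\frac{\xi_t}{\pi_t}. \tag{2}
$$

The prediction $g_t$ and the probability $\pi_t>0$ may depend on the past and on $(X_t,G_t)$. Given this information, $\xi_t\sim\mathrm{Bern}(\pi_t)$. This form allows both a burn-in and continual retraining.

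**Proposition 1.** *Every procedure of the form (2) satisfies $\liminf N\cdot\mathsf{Error}\ge V_{\rm base}$.*

### 2.3 Optimal annotation rates

Divide $[0,1]$ into consecutive intervals $I_1,\dots,I_K$ of lengths $P_1,\dots,P_K$. Set $Q=u_x$ on $I_x$, so that $Q$ is the quantile function of $U$.

A *schedule* is a continuous, strictly increasing function $p:[0,1]\to(0,\rho^2]$ with $p(1)=\rho^2$ and a continuously differentiable inverse. We write $1/p'(s)$ for the derivative of that inverse at $p(s)$. Define

$$
\boxed{\;V(\alpha)=\sup_p\left\{\left(\int_0^1\sqrt{Q(s)+p(s)}\,ds\right)^2-2\alpha\int_0^1\frac{p(s)^2}{p'(s)}\,ds\right\}.\;} \tag{3}
$$

The maximizer is determined by two numbers. For $b_0\in(0,\rho^2)$ and $\kappa>0$, solve

$$
\phi'(b)=\frac1{2\sqrt{Q(S(b))+b}},\qquad S'(b)=\frac{\kappa\,\phi(b)}{b^2},\qquad \phi(b_0)=S(b_0)=0 \tag{4}
$$

on $[b_0,\rho^2]$, with $Q(s)=u_K$ for $s>1$. The solution is elementary within each stratum.

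**Proposition 2.** *There exist $b_0$ and $\kappa$ such that*

$$
S(\rho^2)=1,\qquad \int_{b_0}^{\rho^2}\sqrt{Q(S(b))+b}\;\frac{\phi(b)}{b^2}\,db=2\alpha. \tag{5}
$$

*For any such pair, $p^*=S^{-1}$ attains (3). Define*

$$
\nu=\frac{\sqrt{Q+p^*}}{\int_0^1\sqrt{Q+p^*}},\qquad y=2\alpha\left(\frac{p^*}{(p^*)'}\right)^2 .
$$

*Then $y$ is continuous and piecewise continuously differentiable, $y(0)=0$, and*

$$
y'=\frac1\nu-2\sqrt{2\alpha y},\qquad V(\alpha)=\rho^2y(1)+\int_0^1\frac Q\nu. \tag{6}
$$

Here $s$ is the fraction of the estimator's weight assigned so far, $\nu(s)$ is the annotation rate, and $y(s)$ is the squared imbalance of the selected scores. Sampling adds imbalance at rate $1/\nu$, and selection removes it at rate $2\sqrt{2\alpha y}$. The value $p^*(s)$ is the marginal effect on the final error of an imbalance created at time $s$. It reaches $\rho^2$ at the end, when repair is no longer possible.

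### 2.4 Optimal sequential annotation

Always annotating the best-cancelling example would bias the estimate when the model is wrong. Our policy instead divides the candidates among many balanced groups, and annotates one group chosen at random in advance.

Let

$$
m=\lfloor r/\log r\rfloor,\qquad N_0=\frac{N}{1+1/(\min_xP_x\cdot\log r)} .
$$

Split each $I_x$ into $\lfloor N_0\int_{I_x}\nu\rfloor$ intervals of equal $\nu$-mass, taking $N$ large enough that this number is positive. This gives a partition $0=s_0<\dots<s_n=1$. Let $w_i=s_i-s_{i-1}$, and let $x_i$ be the stratum of the $i$th interval.

Fix a tolerance $\eta>0$, and write $[\,\cdot\,]$ for clipping to $[-\frac12,\frac12]$. For $g,z\in\mathbb R^d$, set

$$
k_i=\frac{\sqrt{2\alpha\,y(s_{i-1})}}{y(s_{i-1})+\eta},\qquad L_i(g\mid z)=\prod_{l=1}^d\left(1-\left[\frac{k_iz_lg_l}{\sqrt N}\right]\right).
$$

The function $L_i(\cdot\mid z)$ is positive and favors vectors that point against $z$. It averages to one over the $2^d$ sign changes of any $g$.

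**The policy.** Initialize $m$ groups with states $Z^1=\dots=Z^m=0$, and draw $J$ uniformly from $\{1,\dots,m\}$. In round $i=1,\dots,n$, mark all groups as free. Process the next $m$ examples from stratum $x_i$ as follows, skipping examples from other strata.

1. Let $\bar L$ be the average of $L_i(\cdot\mid Z^j)$ over the free groups.
2. Given the example's scores $G$, set $Y=G$ with probability $\min(1,\bar L(G))$. Otherwise draw $Y$ from the sign changes of $G$, with probability proportional to $(\bar L-1)_+$.
3. Assign the example to a free group $j$ with probability proportional to $L_i(Y\mid Z^j)$. Add $\sqrt Nw_iY$ to $Z^j$ and mark group $j$ as taken.
4. If $j=J$, buy the strong rating and call it $H_{(i)}$.

Return $\hat\theta=\sum_iw_iH_{(i)}$.

The surrogate $Y$ is used only for bookkeeping, and the strong rater always sees the real example. Under $\mathcal P$, the expected computation is $O(md)$ per example.

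**Theorem 3.** *In the regime (1), the minimax value of $N\cdot\mathsf{Error}$ over sequential procedures converges to $V(\alpha)$. More precisely:*

*(i) The policy respects the budget and is exactly unbiased under every law of $(X,G,H)$ with stratum probabilities $P_x$ and $\mathbb E|H|<\infty$. On $\mathcal P$, it satisfies $\limsup N\cdot\mathsf{Error}\le V(\alpha)+\eta\rho^2$.*

*(ii) Every sequential procedure, biased or not, satisfies $\liminf N\cdot\mathsf{Error}\ge V(\alpha)$.*

Letting $\eta\to0$ slowly attains the limit. The policy never uses a strong rating to choose an example, so adapting to strong ratings has no first-order minimax benefit. It escapes Proposition 1 because the increments in (2) are uncorrelated, whereas the terms of our estimator cancel.

**Proposition 4.** *Suppose that $u_1<\dots<u_K$ and that a sequence of procedures has $N\cdot\mathsf{Error}\to V(\alpha)$. Under the Gaussian prior of Appendix A.1, it buys $N\int_{I_x}\nu+o_P(N)$ strong ratings in stratum $x$. After $o_P(N)$ of its purchases are removed, the strata of the rest appear in nondecreasing order.*

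> **Takeaways: Annotation at a cold start.** The oracle rate $\sqrt{u(x)}$ becomes $\sqrt{u(x)+p^*(s)}$. Hard examples belong at the end. They already need many ratings with small weights, and small weights create little imbalance when there is little time left to repair it.

## 3 Comparing cold-start and oracle policies

Formula (3) shows that $V$ is convex and decreasing in $\alpha$. The next result places it between the two benchmarks.

**Corollary 5.** *For every $\alpha>0$,*

$$
V_{\rm oracle}\le V(\alpha)<V_{\rm base},\qquad V(\alpha)\le V_{\rm oracle}\left(1+\frac{\rho^2}{2\alpha u_1}\right).
$$

*As $\alpha\to0$, $V(\alpha)\to V_{\rm base}$. As $u_K\to0$,*

$$
\frac{V(\alpha)}{V_{\rm base}}\to\frac{2\alpha q^2}{(1-q)^2},\qquad\text{where } q\in(0,1)\text{ solves } q-1-\log q=\alpha .
$$

In this low-noise limit the error ratios are as follows.

| $\alpha=N\log(c_h/c_g)/d$ | 0.1 | 0.25 | 0.5 | 1 | 2 |
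|---|---|---|---|---|---|
| $V(\alpha)/V_{\rm base}$ | 0.52 | 0.33 | 0.19 | 0.071 | 0.012 |

In every column there are $o(d)$ strong ratings, and the ratio for any estimator of the form (2) is at least one.

> **Takeaways: The role of the cost ratio.** The oracle's error levels off once the weak rater is cheap. At a cold start, a cheaper weak rater continues to help, because it supplies more candidates for each strong rating.

## 4 Conclusion

We have determined the cost-optimal sequential policy, and its exact asymptotic error, when the weak rater cannot be fitted within the budget. Unbiasedness requires only an i.i.d. stream and the stratum probabilities. The error guarantee also requires the linear model, independent standardized scores, and the bounds $u$ and $\rho$. Some remainders in our proofs decay only logarithmically in the cost ratio, so the table gives limits and should not be read as a prediction for a particular benchmark. Dependent scores and performance at moderate cost ratios remain open.

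## A Proofs

### A.1 Preliminaries

Expanding the moment generating function at zero shows that each coordinate of $G$ has fourth moment at most $3$. For a unit vector $v$ and $\zeta=\langle v,G\rangle$, we use the standard bounds

$$
\mathbb P(|\zeta|>t)\le2e^{-t^2/2},\qquad \mathbb Ee^{\zeta^2/4}\le\sqrt2,\qquad \mathbb P\big(\|G\|^2\le(1-\delta)d\big)\le e^{-\delta^2d/6}. \tag{7}
$$

The last follows from Chernoff's method and $e^{-t}\le1-t+t^2/2$ for $t\ge0$.

The lower bounds use Gaussian noise $\varepsilon\mid X,G\sim\mathcal N(0,U)$ and independent priors

$$
\mu\sim\mathcal N(0,\mathrm{Id}_K),\qquad \beta\sim\mathcal N(0,\rho_d^2\,\mathrm{Id}_d/d),\qquad \rho_d^2=(1-d^{-1/4})\rho^2 .
$$

The resulting law lies in $\mathcal P$ on the event $\mathcal E=\{\|\beta\|\le\rho\}$. Chebyshev's inequality gives $\mathbb P(\mathcal E^c)\le2d^{-1/2}$.

Let $M=d^{1/4}$, so that $M\,\mathbb P(\mathcal E^c)\to0$, and put $\psi(v)=\mathbb E\min(v\chi_1^2,M)$. This function is nondecreasing, and $\psi(v)\to v$ uniformly on bounded sets. If $\Theta$ is Gaussian with variance $v$, symmetry and unimodality give

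$$
\mathbb E\min\{(\Theta-c)^2,M\}\ge\psi(v)\quad\text{for every }c\in\mathbb R. \tag{8}
$$

### A.2 Proof of Proposition 1

Use the prior on $\beta$, but fix $\mu=0$, so that $\theta^*=0$. Let $\mathcal O_t$ contain the past observations and $(X_t,G_t)$. Define

$$
q_t=\mathbb P(\mathcal E\mid\mathcal O_t),\qquad e_t=\inf_c\mathbb E\big[1_{\mathcal E}(H_t-c)^2\mid\mathcal O_t\big].
$$

Averaging $\Delta_t^2$ over $\xi_t$ gives $H_t^2+(1/\pi_t-1)(H_t-g_t)^2$. By Cauchy–Schwarz,

$$
\mathbb E[1_{\mathcal E}\Delta_t^2]\ge\mathbb E[e_t/\pi_t]\ge\frac{(\mathbb E\sqrt{e_tq_t})^2}{\mathbb E[1_{\mathcal E}\pi_t]} .
$$

Given $\mathcal O_t$, the rating $H_t$ is Gaussian with variance at least $\sigma_t^2=u_{X_t}+\rho_d^2\|G_t^\perp\|^2/d$. Here $G_t^\perp$ is the component of $G_t$ orthogonal to all previously annotated scores.

By Markov's inequality, with probability $1-o(1)$ there are at most $\sqrt{Nd}=o(d)$ annotations. Given the past, the expected squared projection of $G_t$ onto their span equals its dimension. Hence $\|G_t^\perp\|^2/d\to1$ in probability, uniformly in $t$.

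By (8), $e_t\ge\psi(\sigma_t^2)-M(1-q_t)$, and $\mathbb E[M(1-q_t)]\to0$. Thus $(\mathbb E\sqrt{e_tq_t})^2\ge V_{\rm base}-o(1)$ uniformly in $t$.

Given $\beta$, the $\Delta_t$ are martingale differences. Since $\sum_t\mathbb E[1_{\mathcal E}\pi_t]\le N$,

$$
\mathsf{Error}\ge(V_{\rm base}-o(1))\sum_t\frac{v_t^2}{\mathbb E[1_{\mathcal E}\pi_t]}\ge\frac{V_{\rm base}-o(1)}N. \qquad\blacksquare
$$

### A.3 Proof of Proposition 2

The function $S$ crosses each jump of $Q$ with positive derivative. The solution of (4), and both left-hand sides in (5), therefore depend continuously on $(b_0,\kappa)$. Moreover,

$$
\frac{b-b_0}{2\sqrt{u_K+\rho^2}}\le\phi(b)\le\frac{b-b_0}{2\sqrt{u_1}} .
$$

Put $F(b_0)=\int_{b_0}^{\rho^2}(b-b_0)b^{-2}\,db$. Up to fixed positive factors, the two left-hand sides in (5) are bounded above and below by $\kappa F(b_0)$ and $F(b_0)$, respectively.

We have $F(b_0)\to\infty$ as $b_0\to0$, and $F(b_0)\to0$ as $b_0\to\rho^2$. Choose a compact interval for $b_0$ at whose endpoints the second quantity lies on opposite sides of $2\alpha$, for every $\kappa$. Then choose an interval for $\kappa$ at whose endpoints the first quantity lies on opposite sides of $1$, for every such $b_0$. The Poincaré–Miranda theorem gives a solution of (5).

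Changing variables in (5) gives $\int\sqrt{Q+p^*}=2\alpha\kappa$. At $s=S(b)$ we have $\sqrt y=\sqrt{2\alpha}\,\kappa\phi(b)/b$, which is continuous and vanishes at $s=0$. Differentiating and using (4),

$$
y'=\frac{2\alpha\kappa}{\sqrt{Q+p^*}}-2\sqrt{2\alpha y}=\frac1\nu-2\sqrt{2\alpha y}.
$$

For any schedule $p$, integrate by parts, complete the square, and apply Cauchy–Schwarz with $\int\nu=1$:

$$
\begin{aligned}
\rho^2y(1)+\int\frac Q\nu&\ge\int\left(\frac{Q+p}\nu-2p\sqrt{2\alpha y}+p'y\right)\\
&\ge\left(\int\sqrt{Q+p}\right)^2-2\alpha\int\frac{p^2}{p'} .
\end{aligned}
$$

Both steps are equalities for $p=p^*$. $\blacksquare$

### A.4 Proof of Theorem 3(i)

**Cost and unbiasedness.** There are at most $N_0$ rounds. Round $i$ has expected cost $c_h+c_gm/P_{x_i}\le B/N_0$.

The assignments do not depend on $J$. Given the stream and the assignments, the example annotated in round $i$ is uniform among that round's $m$ examples. Therefore $\mathbb EH_{(i)}=\mathbb E[H\mid X=x_i]$. The weights in stratum $x$ sum to $P_x$, which proves unbiasedness.

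From now on the law is in $\mathcal P$. By construction, $Nw_i=1/\nu(s)+o(1)$, uniformly over $i$ and $s\in(s_{i-1},s_i)$.

**The law of the surrogates.** Given their magnitudes, the scores have uniform signs. Step 2 therefore gives $Y$ the density $\min(1,\bar L)+(\bar L-1)_+=\bar L$ relative to the law of $G$. If $f$ groups are free, the pair $(j,Y)$ has conditional density $L_i(Y\mid Z^j)/f$.

Equivalently, $j$ is uniform among the free groups, and $Y$ is then drawn with density $L_i(\cdot\mid Z^j)$. The group states are thus independent copies of one Markov chain, and they are independent of the order in which groups are filled. The chain is

$$
Z_i=Z_{i-1}+\sqrt Nw_iY_i,\qquad Y_i\text{ has conditional density }L_i(\cdot\mid Z_{i-1}).
$$

Its coordinates are i.i.d. and symmetric.

To implement the second case of step 2, propose a sign change from the mixture $\bar L$ and accept it with probability $(1-1/\bar L)_+$. Given the magnitudes, the acceptance probability equals the probability of entering this case. The expected number of proposals per example is therefore at most one, and each takes $O(md)$ operations.

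**The surrogate imbalance.** Consider one coordinate $(z,\upsilon)$ of $(Z_{i-1},Y_i)$. The density of $\upsilon$ is one minus an odd function, so $|\upsilon|$ is independent of $z$ and has its original law. Also $\mathbb Ez\upsilon$, $\mathbb Ez^3\upsilon$ and $\mathbb Ez\upsilon^3$ are nonpositive. Induction gives

$$
\mathbb Ez^2\le N\sum_{j<i}w_j^2,\qquad \mathbb Ez^4\le3\Big(N\sum_{j<i}w_j^2\Big)^2=O(1). \tag{9}
$$

Let $\hat y_i=\mathbb E\|Z_i\|^2/d$. Since $|t-[t]|\le|t|^3$, (9) implies $\mathbb Ez\upsilon=-k_i\hat y_{i-1}/\sqrt N+O(N^{-3/2})$. Hence

$$
\hat y_i=(1-2k_iw_i)\hat y_{i-1}+Nw_i^2+O(N^{-2}).
$$

By (6) and the definition of $k_i$, the numbers $y(s_i)+\eta$ obey the same recursion up to a uniform error $o(1/N)$. For large $N$ we have $0\le1-2k_iw_i\le1$. As $\hat y_0=0$, it follows that

$$
\hat y_i\le y(s_i)+\eta+o(1)\quad\text{uniformly in }i. \tag{10}
$$

**Surrogates rarely differ from real scores.** Let $\gamma=\max_s y(s)/(y(s)+\eta)<1$. By (10), $k_i^2\hat y_{i-1}\le2\alpha\gamma+o(1)$.

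The variable $\log L_i(Y_i\mid Z_{i-1})$ is a sum of $d$ i.i.d. terms. Put $\tau=[k_izg/\sqrt N]$, where $g$ is an independent score coordinate. Then $\tau$ is symmetric and $|\tau|\le\frac12$. Each term has mean and second moment

$$
\mathbb E(1-\tau)\log(1-\tau)\le\mathbb E(\tau^2/2+\tau^4),\qquad \mathbb E(1-\tau)\log^2(1-\tau)\le3\,\mathbb E\tau^2 .
$$

By (1) and (9), the sum has mean at most $(\gamma+o(1))\log m$ and variance $O(\log m)$. Fix $\gamma'\in(\gamma,1)$. Chebyshev's inequality gives, uniformly in $i$,

$$
\mathbb P\big(L_i(Y_i\mid Z_{i-1})>m^{\gamma'}\big)=o(1).
$$

For each fixed vector $g$, symmetry and independence of the state coordinates give $\mathbb EL_i(g\mid Z_{i-1})=1$. With $f$ free groups, $\bar L(G)$ is therefore an average of $f$ conditionally i.i.d. variables of mean one. Split each variable according to whether it exceeds $m^{\gamma'}$. Bound the lower part by its variance and the upper part by its mean. This gives

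$$
\mathbb P(Y\ne G)\le\tfrac12\,\mathbb E|\bar L(G)-1|\le\tfrac12\sqrt{m^{\gamma'}/f}+o(1).
$$

The average of this bound over $f=1,\dots,m$ is at most some $\delta_N=o(1)$, uniformly in $i$.

**The real imbalance.** By symmetry of the groups, take $J=1$. Let $G_{(i)}$ and $Y_i$ be that group's real and surrogate scores, and put $D_i=G_{(i)}-Y_i$. Symmetry also shows that $G_{(i)}$ has the law of $G$ and that $\mathbb P(D_i\ne0)\le\delta_N$. Since $\|Y_i\|=\|G_{(i)}\|$,

$$
\mathbb E\|D_i\|^2\le4d\sqrt{3\delta_N}.
$$

Let $\mathcal F$ contain the rounds before $i$, and set $\bar D_i=\mathbb E[D_i\mid\mathcal F]$. Martingale differences are orthogonal, so

$$
N\,\mathbb E\Big\|\sum_iw_i(D_i-\bar D_i)\Big\|^2=o(d).
$$

For an $\mathcal F$-measurable unit vector $v$,

$$
\mathbb E[\langle v,G_{(i)}\rangle^2\mid\mathcal F]\le4\log(2m),\qquad \mathbb E[\langle v,Y_i\rangle^2\mid\mathcal F]\le1+k_i^2\|Z_{i-1}\|^2/N .
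$$

The first bound follows from (7) by taking the maximum over the round's $m$ examples. The second holds because $Y_i$ has conditionally independent coordinates with second moment one, and its conditional mean has norm at most $k_i\|Z_{i-1}\|/\sqrt N$.

Take $v$ parallel to $\bar D_i$. Cauchy–Schwarz gives

$$
\|\bar D_i\|^2\le2\,\mathbb P(D_i\ne0\mid\mathcal F)\big(4\log(2m)+1+k_i^2\|Z_{i-1}\|^2/N\big).
$$

By (1) and (9), $\mathbb E\|\bar D_i\|^2=O(\sqrt{\delta_N}\,d/N)$. Since $\sum_iw_i=1$, we get $N\,\mathbb E\|\sum_iw_i\bar D_i\|^2=o(d)$. Combining these bounds with (10),

$$
\frac Nd\,\mathbb E\Big\|\sum_iw_iG_{(i)}\Big\|^2\le y(1)+\eta+o(1).
$$

**The error.** The law of $\sum_iw_iG_{(i)}$ is invariant under coordinate permutations and sign changes. Its second moment matrix is therefore a multiple of the identity. The selection does not depend on the noise, so the selected noise terms are conditionally independent and centered. Uniformly over $\mathcal P$,

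$$
N\,\mathbb E(\hat\theta-\theta^*)^2\le\rho^2\big(y(1)+\eta\big)+N\sum_iw_i^2u_{x_i}+o(1).
$$

The second term converges to $\int Q/\nu$, and (6) completes the proof. $\blacksquare$

### A.5 Proof of Theorem 3(ii)

We first bound how quickly any sequential selection can cancel an imbalance. The bound holds for all weights at once.

**Lemma 6.** *Let $n=\lfloor2N\rfloor$. Let $t_1<\dots<t_n\le3nr$ be stopping times for a filtration to which $(G_t)$ is adapted and in which each $G_t$ is independent of the past. For $w\in\mathbb R^n$, put $R_i=\sum_{j\le i}w_jG_{t_j}$, and let $\ell=\sqrt{2\log r}$. With probability $1-o(1)$, for all $w$ and all $0\le j<n$,*

$$
\|R_n\|^2-\|R_j\|^2\ge\sum_{i>j}\big(dw_i^2-2\ell|w_i|\,\|R_{i-1}\|\big)-o(d)\|w\|^2 . \tag{11}
$$

*Proof.* Since $3nr=e^{o(d)}$, (7) shows that with high probability every selected vector has squared norm at least $d-o(d)$.

For fixed indices and a fixed unit $w$, we have $\mathbb Ee^{\|R_n\|^2/4}\le2^{d/2}$. There are at most $(3er)^n=e^{O(d)}$ index sets, and the unit sphere has a $\frac12$-net of size at most $5^n$. A union bound gives a constant $C_0$ such that, with high probability,

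$$
\|R_i\|\le C_0\sqrt d\,\|w\|\quad\text{for all }w\text{ and }i. \tag{12}
$$

Now fix a unit $w$ and put $t_0=0$. Let $\zeta_i$ be the projection of $G_{t_i}$ on the direction of $R_{i-1}$, using any fixed direction if $R_{i-1}=0$. Set $e_i=(\zeta_i^2-\ell^2)_+$.

For the projection $\zeta$ of a fresh vector, (7) gives $\mathbb P(\zeta^2-\ell^2>x)\le2e^{-x/2}/r$. Hence $\mathbb E\exp((\zeta^2-\ell^2)_+/4)-1\le2/r$. Summing over the possible values of $t_i-t_{i-1}$,

$$
\mathbb E\Big[e^{e_i/4-(t_i-t_{i-1})/r}\,\Big|\,\text{past at }t_{i-1}\Big]\le1+\frac2r\sum_{j\ge1}e^{-j/r}\le3 .
$$

It follows that $\mathbb E\exp(\sum_ie_i/4)\le(3e^3)^n$.

For fixed $\delta\in(0,1)$, take a $\delta$-net of the unit sphere with at most $(3/\delta)^n$ points. With high probability, $\sum_ie_i\le C_\delta n$ at every point of the net. Expand each difference $\|R_i\|^2-\|R_{i-1}\|^2$ and use $|\zeta_i|\le\ell+\sqrt{e_i}$. By (12),

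$$
\sum_i|w_i|\sqrt{e_i}\,\|R_{i-1}\|\le C_0\sqrt{C_\delta nd}=o(d).
$$

This proves (11) on the net. By (12) and $\ell\sqrt n=O(\sqrt d)$, both sides of (11) are $O(d)$-Lipschitz on the sphere. Letting $\delta\to0$ slowly completes the proof. $\square$

**Reduction to the posterior variance.** Fix a schedule $p$, and put

$$
A=\int_0^1\sqrt{Q+p},\qquad C=2\alpha\int_0^1\frac{p^2}{p'}>0 .
$$

Use the prior of Appendix A.1. Let $c_h\Lambda$ be the realized cost, and define

$$
\Omega=\{\Lambda\le2N\},\qquad f=A^2(2-\Lambda/N)-C .
$$

On $\Omega$, let $t_1,\dots,t_{n'}$ be the annotation times and $x_1,\dots,x_{n'}$ their strata. Note that $n'\le\Lambda$. The procedure's decisions depend only on what it has observed, so they contribute no parameter-dependent factor to the likelihood. The posterior of $\theta^*$ is therefore Gaussian, with variance

$$
v=\min_{w\in\mathbb R^{n'}}\Big\{\sum_x\Big(P_x-\sum_{i:x_i=x}w_i\Big)^2+\frac{\rho_d^2}d\Big\|\sum_iw_iG_{t_i}\Big\|^2+\sum_iu_{x_i}w_i^2\Big\}. \tag{13}
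$$

Put $\Xi=1_\Omega\min(Nv,2A^2)$. By (8),

$$
N\cdot\mathsf{Error}\ge\mathbb E[1_\Omega\,\psi(Nv)]-M\,\mathbb P(\mathcal E^c)\ge\mathbb E\,\Xi-o(1). \tag{14}
$$

To apply Lemma 6, run the procedure until it stops or its next action would take $\Lambda$ above $2N$. Then select subsequent examples until there are $n$, and give these extra examples weight zero. Let $\mathcal G$ be the event in the lemma. We claim that

$$
\Xi\ge f-o(1)\quad\text{on }\mathcal G. \tag{15}
$$

If $\Omega$ fails, or if $Nv\ge2A^2$, then $\Xi-f\ge C$. Otherwise the minimizer in (13) has $\|w\|^2=O(1/N)$, and its stratum sums are $P_x+O(N^{-1/2})$. Multiply it by a factor $1+O(N^{-1/2})$ so that $\sum_{i:x_i=x}|w_i|\ge P_x$ for every $x$. Then

$$
Nv\ge\frac{N\rho^2}d\|R_n\|^2+N\sum_iu_{x_i}w_i^2-o(1). \tag{16}
$$

**Pricing the imbalance.** Lay intervals of lengths $|w_1|,\dots,|w_{n'}|$ end to end, finishing at $1$. They cover $[0,1]$, and each has length $O(N^{-1/2})$. Let $s_i$ be the right endpoint of the $i$th interval. Put $p_i=p(s_i)$ if $s_i>0$ and $p_i=0$ otherwise, with $p_0=0$.

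Multiply (11) at $j=i-1$ by $p_i-p_{i-1}\ge0$, sum over $i$, and complete the square:

$$
\begin{aligned}
\rho^2\|R_n\|^2&\ge\sum_i\Big(dp_iw_i^2-2\ell p_i|w_i|\,\|R_{i-1}\|+(p_i-p_{i-1})\|R_{i-1}\|^2\Big)-o(d/N)\\
&\ge d\sum_ip_iw_i^2-\ell^2\sum_{i:\,p_iw_i\ne0}\frac{p_i^2w_i^2}{p_i-p_{i-1}}-o(d/N).
\end{aligned}
$$

The first term of the last sum is at most $\rho^2\|w\|^2=o(1)$. By the mean value theorem for $p^{-1}$ and uniform continuity, the remaining terms sum to $\int p^2/p'+o(1)$.

Set $a_i=|w_i|\sqrt{u_{x_i}+p_i}$. Since $N\ell^2/d\to2\alpha$, (16) gives $Nv\ge N\sum_ia_i^2-C-o(1)$. Expanding around $A/N$ and using $n'\le\Lambda$,

$$
Nv\ge f+2A\Big(\sum_ia_i-A\Big)+N\sum_{i=1}^{n'}\Big(a_i-\frac AN\Big)^2-o(1). \tag{17}
$$

**Ordering the strata.** Extend $p$ by zero to negative arguments and put $u_0=0$. The functions

$$
h_x=\sqrt{u_x+p}-\sqrt{u_{x-1}+p}
$$

are nonnegative and nonincreasing on $(-\infty,1]$. Let $E_x$ be the union of the intervals with $x_i\ge x$, and let $E_x^*=I_x\cup\dots\cup I_K$. Telescoping over $x$ gives

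$$
\sum_ia_i-A=\sum_x\left(\int_{E_x}h_x-\int_{E_x^*}h_x\right)+o(1). \tag{18}
$$

We have $|E_x|\ge|E_x^*|$, and $E_x^*$ is the rightmost interval of its length. Every difference in (18) is therefore nonnegative. Together with (17), this proves (15).

Finally, $f\le2A^2$ always, and the budget gives $\mathbb E[f\mid\mu,\beta]\ge A^2-C$ on $\mathcal E$. Hence

$$
\mathbb E\,\Xi\ge\mathbb E[1_{\mathcal E\cap\mathcal G}f]-o(1)\ge A^2-C-o(1). \tag{19}
$$

Combine this with (14) and take the supremum over $p$. $\blacksquare$

### A.6 Proof of Proposition 4

Take $p=p^*$ in Appendix A.5, so that $A^2-C=V(\alpha)$. Optimality, together with (14), (15) and (19), implies that $\Xi-f\to0$ in probability. The two cases in which $\Xi-f\ge C$ thus have vanishing probability. By (17) and (18), in probability,

$$
\int_{E_x}h_x-\int_{E_x^*}h_x\to0\quad\text{for each }x,\qquad N\sum_i(a_i-A/N)^2\to0 .
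$$

Each $h_x$ is now positive and strictly decreasing on $[0,1]$. The first limit therefore forces $|E_x\,\triangle\,E_x^*|\to0$. Up to sets of vanishing length, the intervals belonging to stratum $x$ fill exactly $I_x$.

The second limit and $n'\le2N$ give $\sum_i|a_i-A/N|\to0$. Thus any set $\mathcal I$ of purchases, whose intervals have union $D$, satisfies

$$
|\mathcal I|=\frac NA\sum_{i\in\mathcal I}a_i+o_P(N)=N\int_{D\cap[0,1]}\nu+o_P(N).
$$

Applying this to the purchases in stratum $x$ gives their number. Applying it to the purchases whose interval is not contained in $I_{x_i}$ shows that there are $o_P(N)$ of them. All the others appear in nondecreasing order of stratum. $\blacksquare$

### A.7 Proof of Corollary 5

For $c>0$, the schedule $p(s)=(\rho^{-2}+c(1-s))^{-1}$ has $\int p^2/p'=1/c$. Letting $c\to\infty$ gives $V(\alpha)\ge V_{\rm oracle}$. Taking $c=\sqrt\alpha$ gives $\liminf_{\alpha\to0}V(\alpha)\ge V_{\rm base}$. The maximizer has $p^*\le\rho^2$ and a positive penalty, so $V(\alpha)<V_{\rm base}$.

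For any schedule $p$ with inverse $S$, let $D=\int p^2/p'=\int b^2S'(b)^2\,db$. Cauchy–Schwarz gives

$$
(1-s)^2=\Big(\int_{p(s)}^{\rho^2}S'(b)\,db\Big)^2\le\frac D{p(s)} .
$$

Therefore $\int p\le\int_0^\infty\min(\rho^2,D/t^2)\,dt=2\rho\sqrt D$. Applying Cauchy–Schwarz again,

$$
\Big(\int\sqrt{Q+p}\Big)^2\le\int\sqrt Q\int\frac{Q+p}{\sqrt Q}\le V_{\rm oracle}+2\rho\sqrt{DV_{\rm oracle}/u_1}.
$$

Subtracting $2\alpha D$ and maximizing over $D$ gives the stated upper bound.

As $u_K\to0$, the objective in (3) converges, uniformly over schedules, to its version with $Q=0$. In that case (4) gives $\phi(b)=\sqrt b-\sqrt{b_0}$. With $q=\sqrt{b_0}/\rho$, the conditions (5) become

$$
\kappa=\frac{\rho q}{(1-q)^2},\qquad q-1-\log q=\alpha .
$$

The verification in Appendix A.3 applies to this explicit solution. It gives the value $\rho^2y(1)=2\alpha\rho^2q^2/(1-q)^2$, while $V_{\rm base}\to\rho^2$. $\blacksquare$
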